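# The complexity of convex minimization over fixed point sets of multivalued mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations are needed to minimize a smooth convex function over a fixed point set in an infinite-dimensional Hilbert space, with tolerance $\varepsilon$ for the objective and $\delta$ for the residual. No error bound is assumed, and $R$ bounds the distance to a solution. For a $G$-Lipschitz objective, a nonexpansive mapping must be evaluated $(1+o(1))GR^2/(2\varepsilon\delta)$ times in the worst case, as $\varepsilon\to0$ and $\delta/\varepsilon\to0$. An anchored hybrid steepest-descent algorithm attains this number, also for multivalued mappings with the endpoint condition and nearest-point selections. For a finite family of multivalued demicontractive mappings with the endpoint condition and arbitrary selections, we determine the total number of evaluations up to logarithmic factors, with or without strong convexity. The lower bounds apply to randomized methods.

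## 1. Introduction and preliminaries

In what follows, $\mathcal H$ is a real Hilbert space and $\Phi:\mathcal H\to\mathbb R$ is convex with an $L$-Lipschitz gradient. Let $\Pi\neq\emptyset$ be the common fixed point set of mappings $S_1,\dots,S_N$, and write $S=S_1$ when $N=1$. The problem is:

$$\text{find }\bar u\in\Pi\text{ such that }\Phi(\bar u)=\Phi^*:=\inf\Phi(\Pi).\tag{1.1}$$

For nonexpansive $S$ and strongly convex $\Phi$, the standard method is Yamada's hybrid steepest-descent algorithm (HSDA) [18]:

$$y_{k+1}=Sy_k-\alpha_{k+1}\nabla\Phi(Sy_k).\tag{1.2}$$

Maingé [11] gave a Mann-type version for demicontractive mappings. Our starting point is the paper [1], which passes to multivalued mappings and weights $h_i>0$ with $\sum h_i=1$:

$$z_k=x_k-\alpha_k\nabla\Phi(x_k),\qquad x_{k+1}=(1-\beta_k)z_k+\beta_k\sum_{i=1}^Nh_iw_k^{(i)},\qquad w_k^{(i)}\in S_iz_k.\tag{1.3}$$

The convergence theorem in [1] assumes strong convexity and gives no rate. Variants of (1.2) designed to be faster have also been proposed, for example in [7]. To compare methods, call $x$ an *$(\varepsilon,\delta)$-solution* if

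$$\Phi(x)\le\Phi^*+\varepsilon\qquad\text{and}\qquad\sum_{i=1}^Nh_i\,d(x,S_ix)^2\le\delta^2.\tag{1.4}$$

This leads to the following question.

*How many evaluations does an $(\varepsilon,\delta)$-solution require, and can a modification of the HSDA attain that number?*

Suppose that $\dim\mathcal H=\infty$ and that a solution lies within distance $R$ of the starting point. We give three answers.

**Nonexpansive mappings (Theorem 3.1).** Let $\Phi$ be $G$-Lipschitz and $\delta\le GR/(G+LR)$. The least worst-case number $K$ of evaluations of $S$ satisfies

$$\frac{R^2}{\delta(\delta+2\varepsilon/G)}-1\le K\le\Big(1+2\sqrt{\frac{\varepsilon}{GR}}\Big)^2\frac{GR^2}{2\varepsilon\delta}.$$

The upper bound is attained by an explicit anchored HSDA. It covers multivalued mappings with the endpoint condition and nearest-point selections. The lower bound holds already for a linear objective whose optimal value is known.

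**Demicontractive mappings (Theorem 3.2).** Let the $S_i$ be multivalued and $\eta$-demicontractive with the endpoint condition, as in [1], and let $\Phi$ be $\Psi$-strongly convex, $\Psi\ge0$. Put

$$A=\frac{2R}{(1-\eta)\delta},\qquad B=\sqrt{\frac{LR^2}{\varepsilon+\Psi R^2}}.\tag{1.5}$$

For $A\ge6$, the total number of evaluations of $\Phi$ and of the family is $A^2+AB$, up to constant and logarithmic factors. Feasibility alone costs about $A^2$, and unconstrained minimization about $B$. Thus the two costs do not simply add.

**Single-valued nonexpansive mappings (Theorem 3.3).** Here the cost of unconstrained minimization is only added. If $\Phi$ is $G$-Lipschitz, $\varepsilon\le GR$, $\delta\le R/6$ and $9L\varepsilon\le G^2$, the total is $R^2/(\delta(\delta+\varepsilon/G))+\sqrt{LR^2/\varepsilon}$, up to constant and logarithmic factors.

The closest earlier results are as follows. Without an objective, Halpern's iteration has residual at most $2R/(k+1)$ [10], which is optimal among deterministic methods [14]. Sabach and Shtern [15] obtained a residual $O(1/k)$ with a strongly convex objective. For constraints given by monotone operators, [16] gives upper bounds of orders $k^{-(1-b)}$ and $k^{-b}$ for optimality and feasibility gap functions; see also [4, 6]. When $\Pi$ is the set of minimizers of a second smooth convex function, the costs of the two levels add, up to a logarithm [19]. That paper also explains why the objective tolerance is taken to be one-sided. We know of no earlier lower bound for (1.4) in which the two tolerances multiply.

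Our tools come from several places. We use the anchoring estimate of [10], Nadler's selection [12], accelerated level steps [8], sliding [9], bisection on the level as in [19], and chain constructions of the kind found in [5, 13, 17].

Section 2 describes the model and the algorithms. Section 3 proves the upper and lower bounds, and Section 4 illustrates how close they are.

## 2. Preliminaries

Let $CB(\mathcal H)$ be the family of nonempty closed bounded sets, with Hausdorff metric $d_H$. Write $\mathbb B(u,r)$ for a closed ball and $P_E$ for the metric projection onto $E$. A mapping $S:\mathcal H\to CB(\mathcal H)$ has fixed point set $Fix(S)=\{u:u\in Su\}$. It

- satisfies the *endpoint condition* if $Su=\{u\}$ for all $u\in Fix(S)$;
- is *nonexpansive* if $d_H(Su,Sv)\le\|u-v\|$ for all $u,v$;
- is *$\eta$-demicontractive*, $0\le\eta<1$, if $d_H(Su,Sv)^2\le\|u-v\|^2+\eta\,d(v,Sv)^2$ for all $u\in Fix(S)$ and all $v$.

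We use the following conditions, where $R,G,L>0$.

**(A1)** Problem (1.1) has a solution $\bar u\in\mathbb B(x_0,R)$.

**(A2)** $\Phi$ is convex, $\nabla\Phi$ is $L$-Lipschitz, and $\|\nabla\Phi(x_0)\|\le G$.

**(A3)** $\|\nabla\Phi(x)\|\le G$ for all $x$.

**(A4)** $\Phi-\frac\Psi2\|\cdot\|^2$ is convex, where $0\le\Psi\le L$.

An *evaluation of $\Phi$* at $x$ returns $\Phi(x)$ and $\nabla\Phi(x)$. An *evaluation of the family* returns one point of each $S_ix$. These points are arbitrary unless a selection rule is specified.

A *method* knows $x_0$ and the constants. It chooses its queries and its output as measurable functions of the earlier answers and of a random seed. Only evaluations are counted. A method *solves* a class if, for some $\tau>0$, it returns an $(\varepsilon,\delta)$-solution with probability at least $\tau$ on every instance. All our upper bounds are deterministic. We put

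$$\beta=\frac{1-\eta}2,\qquad\sigma=\beta\delta,\qquad\Lambda=\log_2\Big(2+\frac R\delta+\frac{GR+LR^2}{\varepsilon}\Big),$$

so that $A=R/\sigma$. The constants in $O(\cdot)$ are absolute.

**The anchored HSDA.** Assume (A1)–(A3). We first flatten $\Phi$ below the level $s_0=\Phi(x_0)-GR\le\Phi^*$. Let $\varphi$ be the $C^1$ function with $\varphi(s)=s$ for $s\ge s_0$ and $\varphi'(s)=(1-(s_0-s)/(GR))_+$ for $s<s_0$.

The function $F=\varphi\circ\Phi$ is convex and $G$-Lipschitz. Its gradient has Lipschitz constant $L_F=L+G/R$, and

$$F\ge\Phi,\qquad F(\bar u)=\Phi^*,\qquad\Phi^*-\inf F\le\tfrac52GR.\tag{2.6}$$

The last estimate follows from $\Phi^*\le s_0+2GR$ and $\inf\varphi=s_0-GR/2$. The algorithm is

$$z_k=x_k-\alpha\nabla F(x_k),\qquad w_k\in Sz_k,\qquad x_{k+1}=\frac{x_0+(k+1)w_k}{k+2}.\tag{2.7}$$

For $k\ge1$, the point $w_k$ is a point of $Sz_k$ nearest to $w_{k-1}$. Such a point exists if the values of $S$ are compact or convex. Computing $z_k$ takes $k$ evaluations of $S$ and $k+1$ evaluations of $\Phi$.

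**Lemma 2.1.** *Let the $S_i$ be $\eta$-demicontractive with the endpoint condition. For $w^{(i)}\in S_ix$, put*

$$\bar w=\sum h_iw^{(i)},\qquad\rho^2=\sum h_i\|x-w^{(i)}\|^2,\qquad x^+=(1-\beta)x+\beta\bar w.$$

*The set $C=\{q:\langle x-\bar w,x-q\rangle\ge\beta\rho^2\}$, called the cut at $x$, contains $\Pi$. Moreover,*

$$\|x^+-q\|^2\le\|x-q\|^2-\beta^2\rho^2\qquad(q\in C).$$

*Proof.* For $q\in\Pi$, the endpoint condition gives

$$\|w^{(i)}-q\|^2\le d_H(S_ix,S_iq)^2\le\|x-q\|^2+\eta\|x-w^{(i)}\|^2.$$

Equivalently, $\langle x-w^{(i)},x-q\rangle\ge\beta\|x-w^{(i)}\|^2$. Averaging shows that $q\in C$. For the second claim, expand $\|x^+-q\|^2$ and use $\|x-\bar w\|\le\rho$. ∎

The next estimate is the known one for Halpern's iteration [10]. We include the proof because it compares only consecutive points, which is what allows multivalued mappings.

**Lemma 2.2.** *Suppose that $(k+2)x_{k+1}=x_0+(k+1)w_k$ and $\|w_{k+1}-w_k\|\le\|x_{k+1}-x_k\|$ for all $k$. Put $r_k=x_k-w_k$. Then, for every $u\in\mathbb B(x_0,R)$,*

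$$\|x_k-u\|^2-\|w_k-u\|^2\le2R\|r_k\|-(k+1)\|r_k\|^2.$$

*Proof.* For $d=x_{k+1}-x_k$, the recursion gives

$$(k+1)d=x_0-x_{k+1}-(k+1)r_k,\qquad(k+2)d=x_0-x_k-(k+1)r_k.$$

The hypothesis on $w_k$ reads $\|r_{k+1}-r_k\|^2\le2\langle r_{k+1}-r_k,d\rangle$. Multiply it by $(k+1)(k+2)/2$. Substitute the first identity in $\langle r_{k+1},d\rangle$ and the second in $\langle r_k,d\rangle$. The result is $V_{k+1}\le V_k$, where

$$V_k=\tfrac12k(k+1)\|r_k\|^2+(k+1)\langle r_k,x_k-x_0\rangle.$$

Since $V_0=0$, we obtain $2\langle r_k,x_k-x_0\rangle\le-k\|r_k\|^2$. The left side of the assertion equals

$$2\langle r_k,x_k-x_0\rangle+2\langle r_k,x_0-u\rangle-\|r_k\|^2,$$

and the claim follows. ∎

**Lemma 2.3.** *Let $\dim\mathcal H=\infty$, let $v_0$ be a unit vector, and let $\nu>0$. Suppose that an instance is attached to each orthonormal system $v_1,\dots,v_n$ orthogonal to $v_0$. Suppose also that, for each $k\le n$, there is a continuous function $O_k(x;v_1,\dots,v_k)$ that equals the answer at $x$ whenever $|\langle x,v_j\rangle|\le\nu$ for all $j\ge k$.*

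*Then, for every $\tau>0$ and every method making fewer than $n$ evaluations, there is a system for which the output $x$ satisfies $|\langle x,v_n\rangle|\le\nu$ with probability greater than $1-\tau$.*

*Proof.* We may assume that there are exactly $n-1$ queries, and regard the output as the $n$-th point. Let $\tilde x_k$ be the $k$-th point when the earlier queries are answered by $O_1,\dots,O_{k-1}$. It depends only on the seed and on $v_1,\dots,v_{k-1}$.

We choose the $v_k$ in turn. Take an orthonormal sequence $(e_m)$ orthogonal to $v_0,\dots,v_{k-1}$. By Bessel's inequality, $\langle\tilde x_i,e_m\rangle\to0$ for every seed and every $i\le k$. Hence some $v_k=e_m$ satisfies

$$\mathbb P\Big(\max_{i\le k}|\langle\tilde x_i,v_k\rangle|>\nu\Big)<\tau/n.$$

Outside these $n$ events, $|\langle\tilde x_i,v_j\rangle|\le\nu$ whenever $i\le j$. All simulated answers are then correct, so the simulated run is the true run. ∎

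**Lemma 2.4** (Beck and Teboulle [3, Theorem 4.4]). *Let $Q$ be closed and convex, and let $\Phi$ be convex with an $L$-Lipschitz gradient. If $\Phi|_Q$ has a minimizer in $\mathbb B(u,r)$, then $k\ge1$ accelerated projected gradient steps from $u$ give $u'\in Q$ with $\Phi(u')\le\min_Q\Phi+2Lr^2/(k+1)^2$.*

## 3. Main results

We begin with the estimates for the algorithms, and then match them with lower bounds.

**Lemma 3.5.** *Let $S$ be nonexpansive, with the endpoint condition and compact or convex values. Assume (A1)–(A3) and $0<\alpha\le1/L_F$. With $n=k+1$, Algorithm (2.7) satisfies*

$$2\alpha\big(F(z_k)-\Phi^*\big)+(1-\alpha L_F)\alpha^2\|\nabla F(x_k)\|^2\le\frac{R^2}{n},\tag{3.8}$$

$$d(z_k,Sz_k)\le\alpha G+\frac{2R}n+\sqrt{\frac{5\alpha GR}{n}}.\tag{3.9}$$

*Proof.* The mapping $Id-\alpha\nabla F$ is nonexpansive, by the Baillon–Haddad theorem [2]. Hence

$$\|w_{k+1}-w_k\|\le d_H(Sz_{k+1},Sz_k)\le\|z_{k+1}-z_k\|\le\|x_{k+1}-x_k\|,$$

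and Lemma 2.2 applies. Put $g=\nabla F(x_k)$. Convexity and smoothness give

$$\langle g,x_k-\bar u\rangle\ge F(x_k)-\Phi^*\ge F(z_k)-\Phi^*+\alpha(1-\alpha L_F/2)\|g\|^2.$$

It follows that the left side of (3.8) is at most $\|x_k-\bar u\|^2-\|z_k-\bar u\|^2$. The endpoint condition gives $\|w_k-\bar u\|\le\|z_k-\bar u\|$. By Lemma 2.2, the left side of (3.8) is therefore at most

$$2R\|r_k\|-n\|r_k\|^2=\frac{R^2}n-n\Big(\|r_k\|-\frac Rn\Big)^2.$$

This proves (3.8). By (2.6), the left side of (3.8) is also at least $-5\alpha GR$. Thus $\|r_k\|\le2R/n+\sqrt{5\alpha GR/n}$. Finally, $\|z_k-w_k\|\le\alpha G+\|r_k\|$. ∎

**The level HSDA.** For demicontractive mappings we keep the Mann step of (1.3) and replace its gradient step by an accelerated descent to a prescribed level. The data are a centre $u$, a radius $r$, a level $c$ and a tolerance $e>0$.

The algorithm works in rounds. A round starts from a point $z_0=y_0$, which is $u$ in the first round. For $t=1,2,\dots$ it computes

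$$\begin{cases}\theta_t=2/(t+1),\quad\zeta_t=(1-\theta_t)y_{t-1}+\theta_tz_{t-1},\\ \ell_t(v)=\Phi(\zeta_t)+\langle\nabla\Phi(\zeta_t),v-\zeta_t\rangle,\\ z_t=P_{\{\ell_t\le c\}}z_{t-1},\quad y_t=(1-\theta_t)y_{t-1}+\theta_tz_t,\end{cases}\tag{3.10}$$

until $\Phi(y_t)\le c+e$. It then evaluates the family at $y_t$. In the notation of Lemma 2.1, if $\rho\le\delta$ the algorithm *succeeds* and returns $y_t$. Otherwise the next round starts from $y_t^+$.

Before each step of (3.10), let $t_1,\dots,t_{m-1}$ be the lengths of the completed rounds. Let $t_m$ be the index of the step about to be made. The algorithm *fails* if

$$(m-1)\sigma^2+\frac e{4L}\sum_{i=1}^m(t_i-1)^2>r^2,\tag{3.11}$$

or if a set $\{\ell_t\le c\}$ is empty.

Let $\mathcal P$ be the intersection of all cuts generated so far, in this run and in any earlier ones. It decreases with time and always contains $\Pi$.

**Lemma 3.6.** *Let the $S_i$ be $\eta$-demicontractive with the endpoint condition, and assume (A2). Put $M=1+r^2/\sigma^2$. The level HSDA stops after at most $3M+4r\sqrt{ML/e}$ evaluations. If it fails, then $\Phi>c$ on $\mathcal P\cap\mathbb B(u,r)$.*

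*Proof.* At the last step made, (3.11) was false. Hence $m\le M$, and Cauchy–Schwarz gives $\sum(t_i-1)\le2r\sqrt{ML/e}$. The number of evaluations is at most $m+2\sum t_i$, which proves the bound.

Suppose that the algorithm fails although some $q\in\mathcal P\cap\mathbb B(u,r)$ has $\Phi(q)\le c$. Every set $\{\ell_t\le c\}$ contains $q$, so the failure is due to (3.11).

Consider one round, and put $s_t=\sum_{j\le t}\|z_j-z_{j-1}\|^2$. The projection inequality gives

$$\|z_t-q\|^2\le\|z_0-q\|^2-s_t.$$

Since $y_t-\zeta_t=\theta_t(z_t-z_{t-1})$, $\ell_t\le\Phi$ and $\ell_t(z_t)\le c$, smoothness gives

$$\Phi(y_t)-c\le(1-\theta_t)(\Phi(y_{t-1})-c)+\tfrac L2\theta_t^2\|z_t-z_{t-1}\|^2.$$

Multiplying by $t(t+1)$ and summing, we obtain $t(t+1)(\Phi(y_t)-c)\le2Ls_t$.

If the round reaches step $t$, then $\Phi(y_j)>c+e$ for $1\le j<t$. Consequently,

$$s_j\ge s_{j-1}\ge\frac{j(j-1)e}{2L}\qquad(1\le j\le t).$$

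Now $y_t=\sum_{j\le t}\frac{2j}{t(t+1)}z_j$, and

$$\sum_{j\le t}\frac{2j^2(j-1)}{t(t+1)}=\frac{(t-1)(3t+2)}6\ge\frac{(t-1)^2}2.$$

By convexity of the squared norm,

$$\|y_t-q\|^2\le\|z_0-q\|^2-\frac{e(t-1)^2}{4L}.$$

This also applies to the step about to be made, because that step involves no new cut. By Lemma 2.1, each of the $m-1$ Mann steps lowers the squared distance to $q$ by at least $\sigma^2$. Adding these inequalities bounds the left side of (3.11) by $\|u-q\|^2\le r^2$, a contradiction. ∎

**Lemma 3.7.** *Under the hypotheses of Lemma 3.6, at most*

$$2+\log_2\Big(1+\frac{2r\|\nabla\Phi(u)\|+Lr^2}{e}\Big)$$

*runs of the level HSDA either show that $\mathcal P\cap\mathbb B(u,r)=\emptyset$, or give a point $x$ that satisfies the residual condition in (1.4) and*

$$\Phi(x)\le\inf\Phi\big(\mathcal P\cap\mathbb B(u,r)\big)+2e.$$

*Proof.* On the ball, $\Phi$ lies between

$$c^-=\Phi(u)-r\|\nabla\Phi(u)\|\quad\text{and}\quad c^+=\Phi(u)+r\|\nabla\Phi(u)\|+Lr^2/2.$$

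If the run at level $c^+$ fails, the intersection is empty. Otherwise, bisect $[c^-,c^+]$. A success at the midpoint lowers $c^+$ to it, and a failure raises $c^-$ to it.

At all times, $\Phi\ge c^-$ on $\mathcal P\cap\mathbb B(u,r)$, and the last point returned has $\Phi(x)\le c^++e$. Stop when $c^+-c^-\le e$. ∎

**Theorem 3.1.** *Assume (A1)–(A3), and let $N=1$.*

**(a)** *Let $S$ be nonexpansive, with the endpoint condition and compact or convex values. Let $\varepsilon>0$ and $0<\delta\le GR/(G+LR)$. Put*

$$s=\sqrt{\frac\varepsilon{GR}},\qquad\alpha=\frac{\delta}{G(1+2s)^2},\qquad K=\Big\lceil\frac{R^2}{2\alpha\varepsilon}\Big\rceil-1.$$

*Then the point $z_K$ of Algorithm (2.7) is an $(\varepsilon,\delta)$-solution, and $K<(1+2s)^2GR^2/(2\varepsilon\delta)$.*

**(b)** *Let $\dim\mathcal H=\infty$, $\varepsilon\ge0$ and $\delta>0$. Fix a unit vector $v_0$ and let $\Phi=G\langle\cdot,v_0\rangle$. Suppose that a method solves the class of single-valued nonexpansive mappings with at most $K$ evaluations of $S$. Then*

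$$(K+1)\,\delta\,(\delta+2\varepsilon/G)\ge R^2.$$

*This holds even if the method knows $\Phi$ and $\Phi^*$.*

*In particular, for fixed $G,L,R$ and $\dim\mathcal H=\infty$, the least worst-case number of evaluations of $S$ is $(1+o(1))GR^2/(2\varepsilon\delta)$ as $\varepsilon\to0$ and $\delta/\varepsilon\to0$.*

*Proof.* (a) The restriction on $\delta$ gives $\alpha\le1/L_F$. With $n=K+1$, inequality (3.8) and $\Phi\le F$ give $\Phi(z_K)\le\Phi^*+\varepsilon$. Since $R/n\le2\alpha Gs^2$, inequality (3.9) gives

$$d(z_K,Sz_K)\le\alpha G(1+4s^2+\sqrt{10}\,s)\le\delta.$$

(b) By translation, take $x_0=0$. Put $n=K+1$ and $e=\varepsilon/G$, and suppose that $n\delta(\delta+2e)<R^2$. Choose $t,\gamma>0$ with

$$t^2>\delta(\delta+2e),\qquad n(t+n\gamma)^2\le R^2.$$

Then $b=\sqrt{e^2+t^2}$ satisfies $b-e>\delta$. For an orthonormal system $v_0,\dots,v_n$, write $\xi_j=\langle x,v_j\rangle$ and define

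$$Sx=\frac{e\,\xi_0+t\big(t-(\xi_n-\gamma)_+\big)}{b}\,v_0+(t+n\gamma)v_1+\sum_{j=2}^n(\xi_{j-1}-\gamma)_+v_j.\tag{3.12}$$

The coefficient of $v_0$ is a $1$-Lipschitz function of $(\xi_0,\xi_n)$, because $e^2+t^2=b^2$. The other coefficients use each of $\xi_1,\dots,\xi_{n-1}$ once. Hence $S$ is nonexpansive.

Solving $Sx=x$ coordinate by coordinate gives the unique fixed point

$$\bar u=\sum_{j=1}^n\big(t+(n+1-j)\gamma\big)v_j.$$

Thus $\|\bar u\|\le R$ and $\Phi^*=0$.

If $|\xi_j|\le\gamma$ for all $j\ge k$, formula (3.12) does not involve $v_{k+1},\dots,v_n$. By Lemma 2.3, some system makes the output satisfy $\xi_n\le\gamma$ with probability as close to $1$ as we wish.

Such an output cannot be an $(\varepsilon,\delta)$-solution. Indeed, $\Phi(x)\le\varepsilon$ means $\xi_0\le e$, and then

$$\langle Sx-x,v_0\rangle=\frac{t^2}b-\Big(1-\frac eb\Big)\xi_0\ge b-e>\delta.\qquad∎$$

**Theorem 3.2.** *Consider finite families of multivalued $\eta$-demicontractive mappings with the endpoint condition and arbitrary selections. Assume (A1), (A2) and (A4). Let $\varepsilon,\delta>0$, let $A,B$ be as in (1.5), and suppose that $A\ge6$.*

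**(a)** *An $(\varepsilon,\delta)$-solution can be found with $O(\Lambda^2(A^2+AB))$ evaluations in total. If $\Psi=0$, one factor $\Lambda$ suffices. If in addition $\Phi^*$ is known, $O(A^2+AB)$ evaluations suffice.*

**(b)** *If $\dim\mathcal H=\infty$, every method solving this class needs at least $(A^2+AB)/448$ evaluations in the worst case. This holds even when $S_1=\dots=S_N=S$ is single-valued and continuous, with $Id-S$ demiclosed. For $\Psi=0$, it holds even when $\Phi^*=0$ is known.*

*Proof.* (a) We distinguish two cases.

**Case A: $\varepsilon\ge\Psi R^2/32$.** Apply Lemma 3.7 with $u=x_0$, $r=R$ and $e=\varepsilon/2$. Since $\bar u\in\mathcal P\cap\mathbb B(x_0,R)$, it gives an $(\varepsilon,\delta)$-solution. By Lemma 3.6, the cost is

$$O\big(\Lambda(A^2+A\sqrt{LR^2/\varepsilon})\big)=O(\Lambda(A^2+AB)).$$

If $\Phi^*$ is known, the single run with $c=\Phi^*$ and $e=\varepsilon$ succeeds.

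**Case B: $\varepsilon<\Psi R^2/32$.** Put $\kappa=L/\Psi=O(B^2)$, $r_j=2^{-j}R$ and $e_j=\Psi r_j^2/64$. Let $J$ be the first index with $2e_J\le\varepsilon$. Then $J=O(\Lambda)$, and $e_j>\varepsilon/8$ for $j\le J$.

Starting from $u_0=x_0$, perform the following stage for $j=0,\dots,J$.

1. Apply Lemma 3.7 with $(u_j,r_j,e_j)$, obtaining a point $p_j$.
2. Let $Q_j=\mathcal P\cap\mathbb B(u_j,r_j)$, and stop if this set is empty. Otherwise put $m_j=\min_{Q_j}\Phi$, so that $\Phi(p_j)\le m_j+2e_j$.
3. Use Lemma 2.4 with $\lceil8\sqrt\kappa\rceil$ steps to find $u_{j+1}\in Q_j$ with $\Phi(u_{j+1})\le m_j+2e_j$.

The set $Q_j$ is explicitly known, so projecting onto it costs no evaluations. Return the point $p_j$ with the smallest value of $\Phi$.

If some $p_j$ has $\Phi(p_j)\le\Phi^*$, the output is an $(\varepsilon,\delta)$-solution. Otherwise we claim that $\bar u\in Q_j$ for all $j\le J$. This holds for $j=0$. If it holds for $j$, then

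$$\Phi(\bar u)<\Phi(p_j)\le m_j+2e_j.$$

By strong convexity, both $\bar u$ and $u_{j+1}$ lie within $\sqrt{4e_j/\Psi}=r_j/4$ of the minimizer of $\Phi$ on $Q_j$. Hence $\|\bar u-u_{j+1}\|\le r_{j+1}$, which proves the claim. It follows that $\Phi(p_J)\le\Phi^*+2e_J\le\Phi^*+\varepsilon$.

All the centres lie in $\mathbb B(x_0,2R)$, so $\|\nabla\Phi(u_j)\|\le G+2LR$. Each stage therefore uses $O(\Lambda)$ runs. A run in stage $j$ costs at most $3M_j+32\sqrt{\kappa M_j}$, where $M_j=1+4^{-j}A^2$. The total is

$$O\big(\Lambda(A^2+A\sqrt\kappa+J\sqrt\kappa)\big)=O(\Lambda^2(A^2+AB)).$$

(b) We build a chain in which a few long coordinates are controlled by the residual, and many short ones by the objective. Take $x_0=0$, and put

$$L_0=L-\Psi,\qquad\varepsilon_0=\varepsilon+\frac{\Psi R^2}2,\qquad a=\sigma\sqrt{\frac{L_0}{32\varepsilon_0}},$$

$$m=\Big\lfloor\frac{R^2}{32\sigma^2}\Big\rfloor\ge1,\qquad t=\max\{0,\lceil a\rceil-1\},\qquad n=m(t+1).$$

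Split $1,\dots,n$ into $m$ consecutive blocks of length $t+1$. The first index $j$ of each block is *long*, with $c_j=4\sigma$. The other indices are *short*, with $c_j=c:=4\sigma/\sqrt t$.

For orthonormal $v_1,\dots,v_n$, put $\xi_j=\langle x,v_j\rangle/c_j$ and $\xi_0=1$. Let $\chi(s)=\min\{1,(4s-1)_+\}$, and define

$$Sx=x+\frac1\beta\sum_{j=1}^n\chi(\xi_{j-1})(1-\xi_j)c_jv_j.\tag{3.13}$$

By induction on $j$, $Fix(S)=\{x:\xi_1=\dots=\xi_n=1\}$. For $q\in Fix(S)$, the inequality $\chi\ge\chi^2$ gives

$$\langle x-Sx,x-q\rangle=\frac1\beta\sum_j\chi(\xi_{j-1})(1-\xi_j)^2c_j^2\ge\beta\|x-Sx\|^2.$$

Thus $S$ is $\eta$-demicontractive. Also, $Id-S$ is a continuous function of finitely many coordinates, so it is demiclosed.

If $t\ge1$, let $\gamma=1/(8t)$ and $\psi(s)=\int_0^s\min\{r_+,\gamma\}\,dr$, and put

$$\Phi_0(x)=\frac{L_0c^2}4\sum_{j\text{ short}}\psi(\xi_{j-1}-\xi_j-\gamma).\tag{3.14}$$

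If $t=0$, put $\Phi_0=0$. In both cases let $\Phi=\Phi_0+\frac\Psi2\|\cdot\|^2$.

The linear map $x\mapsto(\xi_{j-1}-\xi_j)_{j\text{ short}}$ has norm at most $2/c$. Hence $\Phi_0$ is convex with an $L_0$-Lipschitz gradient, and $\nabla\Phi(0)=0$. Since $\Phi_0$ vanishes on $Fix(S)$, the point $\bar u=\sum c_jv_j$ solves (1.1). It satisfies $\|\bar u\|^2\le32m\sigma^2\le R^2$.

Let $x$ be an $(\varepsilon,\delta)$-solution. Then $\Phi_0(x)\le\varepsilon_0$, and we make two observations.

- If $j$ is long and $\xi_{j-1}\ge\frac12$, the residual condition gives $4\sigma|1-\xi_j|/\beta\le\delta$. Hence $\xi_j\ge\frac34$.
- The last coordinate of a block is at least its first coordinate minus $\frac14$. Otherwise $t\ge1$, and the arguments of $\psi$ in that block have mean greater than $\gamma$. Jensen's inequality and $t<a$ would then give
$$\Phi_0(x)\ge\frac{L_0c^2}4\cdot\frac{t\gamma^2}2=\frac{L_0\sigma^2}{32t^2}>\varepsilon_0.$$

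Induction over the blocks now yields $\xi_n\ge\frac12$.

Choose $\nu>0$ so that $|\langle x,v_j\rangle|\le\nu$ implies $|\xi_j|\le\frac14$, and also $|\xi_j|\le\gamma/2$ when $t\ge1$. Suppose that $|\langle x,v_j\rangle|\le\nu$ for all $j\ge k$. Then the terms with index $j>k$ vanish in (3.13), in (3.14) and in the gradient of (3.14). Lemma 2.3 therefore shows that at least $n$ evaluations are necessary.

Finally, $n\ge\frac{A^2}{64}\max\{1,a\}$. Since $B^2/R^2\le L_0/\varepsilon_0+1/R^2$ and $A\ge6$, we have

$$1+\frac BA\le\frac76+\sqrt{32}\,a\le7\max\{1,a\}.$$

Hence $n\ge(A^2+AB)/448$. ∎

The last theorem shows that the product $AB$ does not occur for single-valued nonexpansive mappings.

**Theorem 3.3.** *Consider one single-valued nonexpansive mapping $S$. Assume (A1)–(A3), $0<\varepsilon\le GR$ and $0<\delta\le R/6$. Put*

$$T=\frac{R^2}{\delta(\delta+\varepsilon/G)}+\sqrt{\frac{LR^2}\varepsilon}.$$

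**(a)** *An $(\varepsilon,\delta)$-solution can be found with $O(\Lambda^3T)$ evaluations, of which $O(\Lambda^2(1+\sqrt{LR^2/\varepsilon}))$ are evaluations of $\Phi$.*

**(b)** *If $\dim\mathcal H=\infty$ and $9L\varepsilon\le G^2$, every method solving this class needs at least $c_0T$ evaluations in the worst case, where $c_0>0$ is absolute.*

*Proof.* (a) By translation and scaling, let $x_0=0$ and $G=R=1$. It suffices to give a procedure which, for any level $c\ge\Phi^*$, finds $z$ with

$$\Phi(z)\le c+\varepsilon/2,\qquad\|z-Sz\|\le\delta.\tag{3.15}$$

Indeed, we can run it for its prescribed number of steps at any level $c$ and test (3.15). A negative test proves that $c<\Phi^*$. Bisection of $[\Phi(0)-1,\Phi(0)+1]$ then gives an $(\varepsilon,\delta)$-solution after $O(\Lambda)$ runs.

*A regularized problem.* Let $c\ge\Phi^*$, and put

$$\lambda=\max\Big\{\frac\delta4,\frac{\delta^2}{4\varepsilon}\Big\},\qquad\mu=\lambda\varepsilon,\qquad f=\lambda(\Phi-c)_+,\qquad U=(1+\mu)Id-S.$$

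The operator $U+\partial f$ is maximally monotone and $\mu$-strongly monotone, so it has a zero $x^*$ [2]. Since $f(\bar u)=0$ and $S$ is nonexpansive,

$$f(x^*)\le-\langle Ux^*,x^*-\bar u\rangle\le-\tfrac12\|x^*-Sx^*\|^2-\mu\langle x^*,x^*-\bar u\rangle.$$

It follows that $\|x^*\|\le1$ and $f(x^*)+\frac12\|x^*-Sx^*\|^2\le\mu/4$. Also $\|Ux^*\|\le\lambda$, because $f$ is $\lambda$-Lipschitz. Therefore

$$\Phi(x^*)\le c+\frac\varepsilon4,\qquad\|x^*-Sx^*\|\le\min\{\lambda+\mu,\sqrt{\mu/2}\}\le\frac\delta2.$$

Every $z$ within distance $\omega=\min\{\varepsilon,\delta\}/4$ of $x^*$ thus satisfies (3.15).

*Outer steps.* Put $\theta=\min\{1,\sqrt{\varepsilon/L}\}$ and $\gamma=\mu/\theta$, so that $\gamma\ge\lambda L\theta$. Starting from $y_0=z_0=0$, define $\zeta_t,\ell_t,y_t$ as in (3.10), with $\theta$ in place of $\theta_t$. Let $f_t=\lambda(\ell_t-c)_+$, and choose $z_t$ so that

$$e_t-Uz_t-\gamma(z_t-z_{t-1})\in\partial f_t(z_t)\quad\text{for some }e_t\text{ with }\|e_t\|\le\mu\omega/2.\tag{3.16}$$

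Since $f_t\le f\le f_t+\frac{\lambda L}2\|\cdot-\zeta_t\|^2$, we have

$$f(y_t)\le(1-\theta)f(y_{t-1})+\theta f_t(z_t)+\tfrac{\theta\gamma}2\|z_t-z_{t-1}\|^2.$$

By (3.16), strong monotonicity of $U$ and Young's inequality,

$$\begin{aligned}f_t(z_t)\le{}&f(x^*)-\langle Ux^*,z_t-x^*\rangle+\frac{\|e_t\|^2}{2\mu}\\&+\frac\gamma2\|z_{t-1}-x^*\|^2-\frac{\gamma+\mu}2\|z_t-x^*\|^2-\frac\gamma2\|z_t-z_{t-1}\|^2.\end{aligned}$$

Define

$$E_t=\big[f(y_t)-f(x^*)+\langle Ux^*,y_t-x^*\rangle\big]+\tfrac{\mu(1+\theta)}2\|z_t-x^*\|^2.$$

The bracket is nonnegative, because $-Ux^*\in\partial f(x^*)$. The two preceding inequalities and $1-\theta\le1/(1+\theta)$ give

$$E_t\le\frac{E_{t-1}}{1+\theta}+\frac{\theta\mu\omega^2}8.$$

As $E_0\le2\lambda+\mu\le3\mu/\varepsilon$, we obtain

$$\|z_t-x^*\|^2\le\frac6\varepsilon(1+\theta)^{-t}+\frac{\omega^2}2.$$

Hence $O(\Lambda/\theta)$ outer steps suffice, and $\|z_t\|\le4/\sqrt\varepsilon$ throughout. Each outer step evaluates $\Phi$ once.

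*Inner steps.* To obtain (3.16), put $s=1/(1+\mu+\gamma)$ and iterate

$$q_0=z_{t-1},\qquad q_{j+1}=\operatorname{prox}_{sf_t}\big(s(Sq_j+\gamma z_{t-1})\big).$$

This iteration is a contraction with constant $s$, and $f_t$ is explicitly known. The choice $z_t=q_{j+1}$ satisfies the inclusion in (3.16) with $e_t=Sq_j-Sq_{j+1}$. Moreover,

$$\|e_t\|\le s^j\|q_1-q_0\|\le s^j\big(\lambda+\|Uz_{t-1}\|\big)\le s^j\big(\lambda+3+3\|z_{t-1}\|\big).$$

Thus $O(\Lambda(1+1/\gamma))$ inner steps suffice. One level costs $O(\Lambda^2(1/\theta+1/\mu))=O(\Lambda^2T)$ evaluations, which proves (a).

(b) Theorem 3.1(b) accounts for the first term of $T$. For the second, use (3.14) with $\Psi=0$ and with $\sigma$ replaced by $R/6$, so that $m=1$. Replace (3.13) by the projection onto the hyperplane $\{\xi_1=1\}$.

The point $\sum c_jv_j$ is still a solution. The residual condition still gives $\xi_1\ge\frac34$. The same argument therefore shows that at least $t+1\ge a\ge\sqrt{LR^2/\varepsilon}/34$ evaluations are necessary.

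It remains to check (A3). If $t=0$, then $\Phi=0$. If $t\ge1$, then $t\ge a/2$, and $0\le\psi'\le\gamma$ gives

$$\|\nabla\Phi\|\le\frac{Lc^2}4\cdot\frac2c\cdot\gamma\sqrt t=\frac{L\sigma}{4t}\le\sqrt{8L\varepsilon}\le G.\qquad∎$$

## 4. Numerical illustration and results

For linear objectives, the lower bound of Theorem 3.1 is asymptotically exact whatever the ratio of the tolerances.

**Example 4.1.** Let $\Phi=G\langle\cdot,v_0\rangle$ with $\|v_0\|=1$, and let $S$ be as in Theorem 3.1(a). Lemma 3.5 then holds with $L_F=G/R$. For $\varepsilon\ge0$ and $0<\delta<R$, put

$$\omega=\frac\delta R+\frac{2\varepsilon}{GR},\qquad a=\frac\delta{1+2\omega+\sqrt{5\omega}},\qquad n=\Big\lceil\frac{R^2}{a\big(a(1-a/R)+2\varepsilon/G\big)}\Big\rceil.$$

Run (2.7) with $\alpha=a/G$ up to $k=n-1$. Since $R/n\le a\omega$, inequality (3.9) gives $d(z_k,Sz_k)\le\delta$.

Suppose that $\Phi(z_k)>\Phi^*+\varepsilon$. Then $F(x_k)\ge F(z_k)>s_0$, so $\|\nabla F(x_k)\|=G$. This contradicts (3.8) and the choice of $n$.

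Thus, for this objective in infinite dimensions, the least worst-case number of evaluations of $S$ is

$$(1+o(1))\frac{R^2}{\delta(\delta+2\varepsilon/G)}\qquad\text{as }\omega\to0.$$

Table 1 lists the bounds for general objectives. Its entries are rounded values of the formulas in Theorem 3.1.

**Table 1.** Evaluations of $S$ for $G=R=L=1$.

| | $\varepsilon$ | $\delta$ | Necessary in the worst case | Sufficient for (2.7) |
|---|---|---|---|---|
| Case I | $10^{-2}$ | $10^{-4}$ | $4.975\cdot10^5$ | $7.200\cdot10^5$ |
| Case II | $10^{-4}$ | $10^{-6}$ | $4.975\cdot10^9$ | $5.202\cdot10^9$ |
| Case III | $10^{-6}$ | $10^{-9}$ | $4.998\cdot10^{14}$ | $5.020\cdot10^{14}$ |

**Conclusion.** For nonexpansive mappings and Lipschitz objectives, no dimension-free method improves the leading term of the anchored HSDA when $\varepsilon\to0$ and $\delta/\varepsilon\to0$. For the multivalued demicontractive families of [1], the complexity is $A^2+AB$ up to constant and logarithmic factors. We have not determined whether the logarithms are necessary, or the leading constant for nonlinear objectives when $\varepsilon$ is comparable to $G\delta$. We also do not know whether Theorem 3.3(a) extends to multivalued mappings.
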